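# Almost Sure Social Learning with Partial Observations

Claude

*Autonomous unpublished manuscript*

Abstract— **Bayesian agents with conditionally i.i.d. signals guess a binary state in turn, each seeing the action of her predecessor. It is known that their actions converge to the state in probability exactly when private beliefs are unbounded. We ask when they converge almost surely. For unbounded beliefs, we give an integral test on the two tails of the belief distribution that is necessary and sufficient for almost sure learning to hold whatever else the agents observe. If the tails are regular, for example log-concave, the same test is necessary and sufficient when agents observe nothing else. In that setting, symmetric equilibria with symmetric signals need no regularity: the condition is that the logarithm of the belief distribution function be integrable. We also show that unbounded beliefs remain necessary for convergence in probability when agents see windows of recent actions of arbitrary, independently drawn positive lengths, and on all deterministic transitive networks.**

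## I. Introduction

People who learn from the choices of others often see only the latest ones. Such a society can succeed in two senses. A late individual may be very likely to choose correctly, or mistakes may eventually stop altogether. The first outcome does not imply the second, since a correct consensus can be overturned again and again at ever longer intervals.

The distinction disappears when the whole history is public. Banerjee [2] and Bikhchandani, Hirshleifer and Welch [4] showed that agents may then herd on a wrong action. Smith and Sørensen [16] used martingale convergence to show that with *unbounded* private beliefs, that is, signals of arbitrary strength, almost surely only finitely many agents err.

Lobel, Acemoglu, Dahleh and Ozdaglar [12] studied the *line*, where each agent sees only the preceding action and beliefs are not a martingale. Their main theorem says that actions converge to the state in probability if beliefs are unbounded, and do not if beliefs are bounded. This paper strengthens both halves of that theorem.

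We obtain four results, the first three for unbounded beliefs. First, an explicit integral test is necessary and sufficient for almost sure learning to hold in all equilibria of all observation structures in which each agent sees at least her predecessor. This requires no further assumption on the signals. Second, if the belief distribution has regular tails, the same test decides almost sure learning on the line itself, in every equilibrium. Gaussian signals pass it. When it fails, actions change infinitely often with probability one. Third, for symmetric signals, regular or not, a symmetric equilibrium on the line learns almost surely if and only if

$$\int_0^1\log\frac1{H(t)}\,dt<\infty,$$

where $H$ is the distribution function of private beliefs. Finally, unbounded beliefs are necessary even for learning in probability on every *nested* network in which the index of the latest observed agent tends to infinity almost surely. This class includes windows of recent actions of arbitrary positive lengths.

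Several earlier papers bear on the first three results. Convergence in probability was proved for tandems of myopic detectors by Papastavrou and Athans [14], and was extended to networks by Acemoglu et al. [1] and to general preferences by Kartik et al. [11]. Rates for polynomial tails appear in [13]. Cover [7] achieved almost sure learning with designed rules, which Bayesian agents need not follow, and Drakopoulos, Ozdaglar and Tsitsiklis [8] showed that no rules achieve it with bounded beliefs. Çelen and Kariv [5] found perpetual reversals on the line, in a model whose signals are not conditionally independent. Closest in method are Rosenberg and Vieille [15], who give integral tests for the expected number of mistakes to be finite (see also [9]). That property implies almost sure learning but is much more demanding, and it fails for Gaussian signals.

The fourth result concerns a question that recent work has reopened. Sugano [18] and Chen [6] constructed deterministic networks that learn with bounded beliefs, and Chen's construction refutes Theorem 3(c) of [1]. Chen also proved that bounded beliefs preclude learning if, whenever two agents are observed by a third, the later of the two has observed the earlier. Among deterministic networks, our class strictly contains that one.

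Section II sets up the model and Section III defines the test. Section IV relates reversals to gains in accuracy. Section V proves the four results.

## II. The Model

The state $\theta\in\{0,1\}$ is uniformly distributed, and $P_i$ denotes probability given $\theta=i$. Agents $n=1,2,\ldots$ choose $x_n\in\{0,1\}$ in order and wish to match the state. Given $\theta$, their private signals $s_n$ are independent with law $F_\theta$. The laws $F_0$ and $F_1$ are distinct and mutually absolutely continuous.

Agent $n$ also receives an observation $\omega_n$, which is a function of the state, the earlier actions and signals, and fresh independent randomness. These functions are common knowledge. In an *equilibrium*, each agent chooses an action that is most likely to be correct given $(s_n,\omega_n)$. Ties may be broken in any way, including by private randomization.

**Definition 1:** (Observation Structures) On the *line*, agent 1 sees only her signal and $\omega_n=x_{n-1}$ for $n\ge2$. An *augmented line* is any structure in which $\omega_n$ includes $x_{n-1}$ for all $n\ge2$. In a *network*, $\omega_n$ consists of a set $B(n)\subseteq\{1,\ldots,n-1\}$ and the actions $(x_k)_{k\in B(n)}$. The sets $B(n)$ are independent of each other, of the state and of the signals.

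**Definition 2:** (Learning) *Asymptotic learning* means that $P(x_n=\theta)\to1$. *Almost sure learning* means that $P(x_n=\theta\text{ for all large }n)=1$.

## III. Private Beliefs

Let $r^i=P(\theta=i\mid s)$ be the private belief in state $i$, and let $H_i$ be its unconditional distribution function. By Bayes' rule, $r^i$ has law $2r\,dH_i(r)$ in state $i$ and $2(1-r)\,dH_i(r)$ in the other state. It takes values in $(0,1)$, has mean $1/2$ and is not constant. Every distribution with these three properties comes from some signal. In particular,

$$\nu=\min_i P_{1-i}(r^i>1/2)>0 .$$

**Definition 3:** (Unbounded Beliefs) Private beliefs are *unbounded* if $H_i(t)>0$ for both $i$ and all $t>0$.

*We assume unbounded beliefs from here until Section V-D.* Define

$$\varphi_i(t)=2\int_0^tH_i(u)\,du,\qquad \Phi=\min\{\varphi_0,\varphi_1\},\qquad \kappa_i(t)=\frac{2tH_i(t)}{\varphi_i(t)}.$$

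Each $\varphi_i$ is a convex, 2-Lipschitz, increasing bijection of $[0,1]$, with $\varphi_i(t)=o(t)$ at zero. The ratios $\varphi_i(t)/t$ and $\Phi(t)/t$ are therefore nondecreasing and at most 1. Since $H_i$ is nondecreasing,

$$1\le\kappa_i(t)\le \frac2{\varphi_i(t)},\qquad\text{and}\qquad 2tH_i(t)\le\varphi_i(2t)\ \text{ for } t\le\tfrac12. \tag{1}$$

We will see that the elasticity $\kappa_i$ measures how many reversals are needed per unit of accuracy gained.

**Definition 4:** (Tail Test) For $0<\varepsilon\le1$, let

$$\Lambda_i(\varepsilon)=\sup\{\kappa_i(t): t\le1,\ \varphi_i(t)\ge\Phi(\varepsilon)\},\qquad \Lambda=\min\{\Lambda_0,\Lambda_1\}.$$

These functions are finite and nonincreasing. The signals *pass the tail test* if

$$\int_0^1\Lambda(\varepsilon)\,d\varepsilon<\infty. \tag{T}$$

**Definition 5:** (Regular Tails) The tails are *regular* if there is a constant $R$ such that $\kappa_i(u)\le R\,\kappa_i(t)$ for both $i$ and all $0<t\le u\le1$.

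Regularity follows from a log-concavity condition of the kind used in [17].

**Lemma 1:** Let $\Psi_i$ be the distribution function of $\log(r^i/(1-r^i))$ in state $1-i$. If each $\Psi_i$ is log-concave near $-\infty$, the tails are regular.

*Proof:* Let $t\le1/2$ and $z=\log(t/(1-t))$. Then $H_i(t)\le\Psi_i(z)\le2H_i(t)$, and both $t$ and $dt/dz$ are within a factor 4 of $\exp(z)$. Hence $\kappa_i(t)$ is within constant factors of

$$\left(\int_0^\infty \exp(-y)\,\frac{\Psi_i(z-y)}{\Psi_i(z)}\,dy\right)^{-1}. \tag{2}$$

By log-concavity, this is nonincreasing in $z$ near $-\infty$. For $t$ bounded away from zero, (1) bounds $\kappa_i$ above and below. ■

## IV. Evolution of the Process

This section concerns an arbitrary equilibrium of an augmented line. An agent *switches* if her action differs from her predecessor's.

**Lemma 2:** Suppose that an agent's predecessor chose $i$, and that her observation gives probability $q$ to this being wrong. She switches if $r^i<q$ and does not if $r^i>q$. Given the observation, let $c$ be the probability that she switches and is right, and $d$ the probability that she switches and is wrong. Then

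$$c-d=\varphi_i(q),\qquad c+d\le4qH_i(q).$$

If $q\le1/2$, then $c+d\ge2qH_i(q-)$. If in addition she switches at ties, then $c+d\ge2qH_i(q)$.

*Proof:* The weight of private belief $r$ together with a wrong predecessor is $2q(1-r)\,dH_i(r)$. With a right predecessor it is $2(1-q)r\,dH_i(r)$. The coefficients differ by $2(q-r)$, which gives the decision rule and the value of $c-d$. Their sum is $2q+2r(1-2q)$. For $r\le q$ this is at most $4q$, and it is at least $2q$ when $q\le1/2$. ■

Let $e_n=P(x_n\ne\theta)$, and let $g_n=e_n-e_{n+1}$ be the *gain* at step $n$. For $\{i,j\}=\{0,1\}$, put

$$\pi_n^i=P(x_n=i),\qquad m_n^i=P(x_n=i,\ \theta=j),\qquad q_n^i=m_n^i/\pi_n^i,$$

$$c_n^i=P(x_n=i,\ x_{n+1}=\theta=j),\qquad d_n^i=P(x_n=\theta=i,\ x_{n+1}=j).$$

On the line, $q_n^1$ and $1-q_n^0$ are the thresholds $L_n$ and $U_n$ of [12]. Write $w_n^i=c_n^i+d_n^i$ and $g_n^i=c_n^i-d_n^i\ge0$. The probability of a switch is $w_n=w_n^0+w_n^1$, and $g_n=g_n^0+g_n^1\le w_n$. From the definitions,

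$$m_{n+1}^j=m_n^j-c_n^j+d_n^i,\qquad \pi_{n+1}^j=\pi_n^j-w_n^j+w_n^i,\qquad |\pi_n^j-\tfrac12|\le e_n. \tag{3}$$

Since $c_n^j\ge w_n^j/2$ and $d_n^i\le w_n^i/2$, every $u\in[0,1/4]$ satisfies

$$m_{n+1}^j-u\pi_{n+1}^j\le m_n^j-u\pi_n^j-\tfrac14w_n^j+\tfrac12w_n^i. \tag{4}$$

If $e_n\le\varepsilon\le1/16$, then $\pi_n^i\ge1/4$ and $q_n^i\le4\varepsilon\le1/4$. If, moreover, agent $n+1$ observes nothing beyond $x_n$ when $x_n=i$, then Lemma 2 and (1) give

$$g_n^i\le w_n^i\le2\varphi_i(8\varepsilon). \tag{5}$$

The next lemma is a quantitative form of the known improvement principle [3], [12], [1].

**Lemma 3:** We have $g_n\ge\Phi(e_n/2)$. Consequently $e_n$ decreases to zero.

*Proof:* Let $Q_n=P(x_n\ne\theta\mid\omega_{n+1})$. Then $EQ_n=e_n$, and $g_n=E\varphi_{x_n}(Q_n)\ge E\Phi(Q_n)$ by Lemma 2. We may assume $e_n>0$. Since $\Phi(t)/t$ is nondecreasing, $\Phi(q)\ge(2q/e_n-1)\Phi(e_n/2)$ for all $q\in[0,1]$. Take expectations. ■

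**Lemma 4:** If $\sum_nw_n<\infty$, almost sure learning occurs. If $\sum_nw_n=\infty$ and $(x_n)$ is a Markov chain given $\theta$, then almost surely infinitely many agents switch.

*Proof:* In the first case $x_n$ converges almost surely by the Borel–Cantelli lemma. The limit is $\theta$ because $e_n\to0$.

In the second case, (3) shows that $w_n^0-w_n^1$ has bounded partial sums, so $\sum_nw_n^i=\infty$ for both $i$. Since $2d_n^i=w_n^i-g_n^i$ and the gains are summable, $\sum_nd_n^i=\infty$. By the Markov property,

$$P_i(x_n=i\text{ for all }n\ge k)\le\prod_{n\ge k}(1-d_n^i)=0$$

for every $k$. Convergence to the wrong action also has probability zero, because $e_n\to0$. ■

## V. Convergence Analysis

### A. Almost Sure Learning

Switches in the two directions alternate, so it is enough to count them in one direction. This is why the test involves the minimum of $\Lambda_0$ and $\Lambda_1$.

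**Proposition 1:** If beliefs are unbounded and (T) holds, then in every equilibrium of every augmented line the expected number of switches is finite and almost sure learning occurs.

*Proof:* If $e_n=0$, then $w_n=0$. Otherwise fix $i$ and define $t$ by $\varphi_i(t)=\Phi(e_n/2)$. For $q\le t$ we have $4qH_i(q)\le2\kappa_i(t)\varphi_i(t)$, and for $q>t$ we have $4qH_i(q)=2\kappa_i(q)\varphi_i(q)$. In both cases

$$4qH_i(q)\le2\Lambda_i(e_n/2)\,\big[\Phi(e_n/2)+\varphi_i(q)\big].$$

Set $q=Q_n$ and integrate over $\{x_n=i\}$. Lemmas 2 and 3 yield

$$w_n^i\le4\Lambda_i(e_n/2)\,g_n. \tag{6}$$

The indices with $2^{-k-1}<e_n\le2^{-k}$ form a finite interval $I_k$, over which the gains sum to at most $2^{-k}$. By (6), for at least one $i$ the sum of $w_n^i$ over $I_k$ is at most $4\cdot2^{-k}\Lambda(2^{-k-2})$. By (3), the sums for the two values of $i$ differ by at most $2\cdot2^{-k}$. Therefore

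$$\sum_nw_n\le\sum_{k\ge0}2^{-k}\big(8\Lambda(2^{-k-2})+2\big)\le4+64\int_0^1\Lambda(\varepsilon)\,d\varepsilon .$$

Lemma 4 completes the proof. ■

### B. Necessity of the Test

We first treat the line. The main step is to show that neither threshold stays far above the level at which the two tails produce equal gains.

**Proposition 2:** Suppose that beliefs are unbounded, the tails are regular and (T) fails. Then in every equilibrium on the line, almost surely infinitely many agents switch.

*Proof:* Since (T) fails, both $\kappa_i$ are unbounded. By regularity, their left limits satisfy

$$\kappa_i(t-)\ge\kappa_i(u)/R\qquad\text{for all }u\ge t, \tag{7}$$

so $\kappa_i(t-)\to\infty$ as $t\to0$. By mutual absolute continuity, $e_n$ and $q_n^i$ are positive. Lemmas 2 and 3 give, for all large $n$,

$$g_n^i=\pi_n^i\varphi_i(q_n^i),\qquad w_n^i\ge\kappa_i(q_n^i-)\,g_n^i\ge2g_n^i. \tag{8}$$

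In particular $d_n^i\ge w_n^i/4$. Also $g_n=o(e_n)$, so $e_{n+1}\ge e_n/2$ for large $n$. All indices below are large enough for these bounds to hold and for all arguments of $\Phi$ and $\Lambda$ to be at most 1.

*Step 1: Trapping the thresholds.* Fix $k$, let $h=\Phi(8e_k)$, choose $i$ with $\varphi_i(8e_k)=h$, and let $j=1-i$. For all $n\ge k$ we have $\varphi_i(q_n^i)\le h$, and $w_n^i\le2h$ by (5). There are two kinds of steps.

If $\varphi_j(q_n^j)\ge32h$, then (8) gives $w_n^j\ge16h\ge8w_n^i$. Inequality (4) with $u=q_n^j$ shows that $q_{n+1}^j\le q_n^j$. Moreover,

$$m_{n+1}^i-m_n^i=d_n^j-c_n^i\ge w_n^j/8\ge g_n/9. \tag{9}$$

If $\varphi_j(q_n^j)<32h$, then (4) gives $q_{n+1}^j-q_n^j\le2w_n^i\le4h$. As $\varphi_j$ is 2-Lipschitz, $\varphi_j(q_{n+1}^j)\le40h$.

Let $k'\ge k$ be the first step of the second kind, which exists because $q_n^j\to0$. By induction, $\varphi_j(q_n^j)\le40h$ for all $n\ge k'$. Summing (9) over $k\le n<k'$ gives

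$$e_{k'}\ge m_{k'}^i\ge(e_k-e_{k'})/9,$$

so $e_{k'}\ge e_k/10$. Hence, whenever $e_n<e_k/10$, we have $n>k'$ and

$$\varphi_l(q_n^l)\le40\,\Phi(8e_k)\le\Phi(320e_k)\qquad\text{for }l=0,1.$$

*Step 2: Counting switches.* Given a large $n$, let $k$ be the last index with $e_k>10e_n$. Then $k$ is also large, and $e_k\le20e_n$. With $C=6400$, Step 1 gives $\varphi_l(q_n^l)\le\Phi(Ce_n)$ for both $l$. Every $t$ in the supremum defining $\Lambda_l(Ce_n)$ is therefore at least $q_n^l$. By (7) and (8),

$$w_n\ge\frac{\Lambda(Ce_n)}R\,g_n\ge\frac1R\int_{e_{n+1}}^{e_n}\Lambda(2Cu)\,du .$$

Thus $\sum_nw_n=\infty$, and Lemma 4 applies. ■

For regular tails, Propositions 1 and 2 show that the line learns almost surely if and only if (T) holds. Without regularity, the test is still necessary for the conclusion of Proposition 1.

**Proposition 3:** If beliefs are unbounded and (T) fails, there is an augmented line with an equilibrium in which almost surely infinitely many agents switch.

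*Proof:* We construct the observations recursively and let agents switch at ties. We use the standard two-point splitting of a belief (see [10]). To *audit* action $i$ at a level $u>0$ with $q_n^i\le u\le1/2$, we do the following when $x_n=i$. Agent $n+1$ receives a warning for sure if $\theta\ne i$. If $\theta=i$, she receives it with the probability that makes $P(\theta\ne i\mid x_n=i,\text{ warning})=u$. A warning after action $i$ then has probability $m_n^i/u$, and an agent who is not warned never switches. By Lemma 2,

$$g_n^i=\frac{m_n^i}{u}\varphi_i(u),\qquad w_n^i\ge\kappa_i(u)\,g_n^i. \tag{10}$$

Run the line until the error is small, and then proceed in stages. Consider a stage that begins with error $\varepsilon>0$. Let

$$h=\Phi(128\varepsilon),\qquad\lambda=\tfrac12\Lambda(128\varepsilon),$$

choose $i$ with $\varphi_i(128\varepsilon)=h$, and let $j=1-i$. For $l=0,1$, pick $u_l$ with $\varphi_l(u_l)\ge h$ and $\kappa_l(u_l)\ge\lambda$. Then $u_i\ge128\varepsilon$ and $u_j\ge h$.

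As $\varepsilon\to0$ we have $h=o(\varepsilon)$ and $\lambda\to\infty$, so $u_0,u_1\to0$ by (1). We may thus assume $u_0,u_1\le1/4$. Throughout the stage $q_n^i\le4\varepsilon\le u_i$. When nothing further is observed after action $i$, (5) gives

$$g_n^i\le w_n^i\le h/8. \tag{11}$$

*Step 1: Preparation.* First audit both actions at level $1/2$. The event that the agent is warned and $\theta=j$ has probability $\varepsilon$, and a warned agent chooses $i$ if $r^i>1/2$. So afterwards $m^i\ge\nu\varepsilon$.

At the next step, disclose $\theta$ after action $j$ and nothing after action $i$. By (3) and (11), afterwards $m^j\le h/16$, and hence $q^j\le u_j$. For small $\varepsilon$, the error is still at least $\nu\varepsilon-h/8\ge\nu\varepsilon/2$.

*Step 2: Repeated audits.* At each further step, audit $j$ at level $u_j$. Also audit $i$ at level $u_i$ with probability $\eta_n$, using an independent coin that the agent sees. The audit of $j$ is feasible as long as

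$$z_n:=m_n^j-u_j\pi_n^j\le0 .$$

This holds after Step 1, and the choice $\eta_n=0$ preserves it. Indeed, with $\sigma=m_n^j/u_j\le\pi_n^j$, we have $z_n\le-h(\pi_n^j-\sigma)$, and $w_n^j\ge\sigma h$ by (10). Then (4) and (11) give

$$z_{n+1}\le-h\pi_n^j/4+h/16\le0 .$$

Let $\eta_n$ be the largest number in $[0,1]$ for which $z_{n+1}\le0$. Since $z_{n+1}$ is affine in $\eta_n$, either $\eta_n=1$ or $z_{n+1}=0$. In the latter case, if the stage continues, (10) gives $w_{n+1}\ge\lambda h/4$. Hence each of these steps, except possibly the last, satisfies

$$g_n\le\frac{w_n}\lambda+(1-\eta_n)\frac h8\le\frac{w_n+w_{n+1}}\lambda. \tag{12}$$

*Step 3: Counting switches.* End the stage when the error first falls below $\nu\varepsilon/4$, as it must by Lemma 3. Each repeated audit gains at most $\varepsilon\max_l\varphi_l(u_l)/u_l+h/8$, which is below $\nu\varepsilon/8$ for small $\varepsilon$. So the final error is at least $\nu\varepsilon/8$, and the steps covered by (12) gain at least $\nu\varepsilon/8$ in total. The stage therefore contributes at least $\nu\varepsilon\Lambda(128\varepsilon)/32$ to $\sum_nw_n$.

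The initial errors $\varepsilon_k$ of successive stages satisfy $\nu/8\le\varepsilon_{k+1}/\varepsilon_k\le1/4$. Thus

$$\int_{\varepsilon_{k+1}}^{\varepsilon_k}\Lambda(128u)\,du\le\frac8\nu\,\varepsilon_{k+1}\Lambda(128\varepsilon_{k+1}).$$

Summing over $k$ shows that $\sum_nw_n=\infty$. Given $\theta$ the actions form a Markov chain, so Lemma 4 applies. ■

### C. Learning under Symmetry

Signals are *symmetric* if $H_0=H_1=H$, and we then drop the subscripts on $\varphi$ and $\kappa$. An equilibrium is *symmetric* if each agent's error probability is the same in both states. On the line, such an equilibrium is obtained when the first agent breaks ties by a fair coin and the others break ties by copying. If $H$ is continuous, ties have probability zero and every equilibrium on the line is symmetric.

**Proposition 4:** Let signals be symmetric with unbounded beliefs. In a symmetric equilibrium on the line, almost sure learning occurs if and only if

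$$\int_0^1\log\frac1{H(t)}\,dt<\infty. \tag{13}$$

Otherwise, almost surely infinitely many agents switch.

*Proof:* Here $\pi_n^i=1/2$ and $q_n^i=e_n\in(0,1/2]$. By Lemma 2,

$$g_n=\varphi(e_n),\qquad 2e_nH(e_n-)\le w_n\le4e_nH(e_n).$$

Let $b_n$ be the average of $2H$ over $[e_{n+1},e_n]$, an interval of length $g_n$. Then $g_{n+1}=(1-b_n)g_n$ and $2H(e_{n+1})\le b_n\le2H(e_n-)$. It follows that $w_{n+1}/2\le e_nb_n\le w_n$, so $\sum_nw_n$ and $\sum_ne_nb_n$ converge together.

Since $b_n\to0$ and $e_{n+1}/e_n\to1$,

$$\int_{e_{n+1}}^{e_n}\kappa(t)\,dt=\int_{e_{n+1}}^{e_n}t\,d\log\varphi(t)\sim e_n\log\frac{g_n}{g_{n+1}}\sim e_nb_n .$$

Hence $\sum_nw_n<\infty$ if and only if $\kappa$ is integrable. By Tonelli's theorem and $\varphi(1)=1$,

$$\int_0^1\kappa(t)\,dt=\int_0^1\!\int_u^1\frac{\varphi'(t)}{\varphi(t)}\,dt\,du=\int_0^1\log\frac1{\varphi(u)}\,du .$$

As $uH(u/2)\le\varphi(u)\le2H(u)$, this is finite exactly when (13) holds. Apply Lemma 4. ■

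Three examples illustrate the tests.

*Gaussian signals.* Here $\Psi_i$ is a normal distribution function, so (2) is $O(|z|)$ and $\kappa_i(t)=O(\log(1/t))$ as $t\to0$. Choosing $i$ with $\varphi_i(\varepsilon)=\Phi(\varepsilon)$ gives $\Lambda(\varepsilon)=O(\log(1/\varepsilon))$. Every augmented line learns almost surely.

*Asymmetric tails.* Let $H_1(t)=\exp(-t^{-\alpha})$ near zero, with $\alpha>0$, so that $\kappa_1(t)\sim\alpha t^{-\alpha}$. The outcome depends on the other tail. All three cases below are regular.

| $H_0(t)$ near zero | $\kappa_0(t)$ as $t\to0$ | Order of $\Lambda(\varepsilon)$ | The line learns almost surely |
|---|---|---|---|
| $\exp(-t^{-\alpha})$ | $\alpha t^{-\alpha}$ | $\varepsilon^{-\alpha}$ | iff $\alpha<1$ |
| $\exp(-\log^2t)$ | $2\log(1/t)$ | $\varepsilon^{-\alpha/2}$ | iff $\alpha<2$ |
| $t$ | $2$ | $1$ | for every $\alpha$ |

The middle row follows because $\varphi_0(t)=\Phi(\varepsilon)$ implies $\log^2t\sim\varepsilon^{-\alpha}$.

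*Irregular tails.* Let the private belief equal each of $2^{-k}$ and $1-2^{-k}$ with probability proportional to $2^{-k^2}$, for $k\ge2$. Then $\log(1/H(t))=O(\log^2t)$ near zero, so (13) holds. However, $\kappa(2^{-k})\ge4^k$, so (T) fails. Regularity therefore cannot be dropped from Proposition 2. By Proposition 3, the example also shows that additional information can destroy almost sure learning.

### D. Bounded Beliefs on Nested Networks

We now allow arbitrary signals. Call $S$ a *possible neighborhood* of agent $n$ if $P(B(n)=S)>0$, and set $\max\emptyset=0$.

**Definition 6:** (Nested Networks) A network is *nested* if the following holds for every possible neighborhood $S$ of any agent, every $k\in S$, and every possible neighborhood $T$ of agent $k$: one of the sets $T$ and $S\cap\{1,\ldots,k-1\}$ contains the other.

Windows $B(n)=\{n-K_n,\ldots,n-1\}$ are nested for any independent lengths $K_n$, because both sets are then empty or intervals ending at $k-1$. Deterministic transitive networks, in which $k\in B(n)$ implies $B(k)\subseteq B(n)$, are nested too. The condition of Chen [6, Proposition 1] is the case in which $T$ is always the larger set. It excludes, for example, a line in which occasional agents see the whole history.

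In general networks, unanimous actions can be evidence against the action chosen [6], [18]. In nested networks they cannot, and a rare unanimity is strong evidence in its favor. Let $A_S$ be the event that all agents in $S$ choose 1, and put

$$\tau=P_0(r^1\le\tfrac12)-P_1(r^1\le\tfrac12)\in(0,1),\qquad\gamma=\frac1{1-\tau}.$$

**Lemma 5:** In any equilibrium on a nested network, every nonempty initial segment $S$ of a possible neighborhood satisfies

$$P_0(A_S)\le P_1(A_S)^\gamma/\gamma .$$

*Proof:* We use induction on $k=\max S$. If $S=\{k\}$, let $u=P_1(x_k=1)$. Agent $k$ does at least as well as she would from her signal alone, so $P_0(x_k=1)\le u-\tau$. By Young's inequality, this is at most $u^\gamma/\gamma$.

Otherwise let $S'=S\setminus\{k\}$, $u=P_1(A_{S'})$ and $v=P_0(A_{S'})$. By induction $v\le u^\gamma/\gamma$, and we may assume $u>0$. For a possible neighborhood $T$ of agent $k$, let $\delta_i=P_i(A_{S'},\,x_k=0\mid B(k)=T)$. We claim that

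$$\delta_0\ge\frac{\gamma v}u\,\delta_1. \tag{14}$$

If $S'\subseteq T$, agent $k$ sees whether $A_{S'}$ occurred. She chooses 0 only when state 0 is at least as likely as state 1, so $\delta_0\ge\delta_1$. This gives (14), since $\gamma v/u\le1$.

If $T\subseteq S'$, then on $A_{S'}$ she sees only ones. This observation weakly favors state 1, by induction or because $T$ is empty. She therefore chooses 0 when $r^1$ is below a cutoff that is at most $1/2$, with some rule at the cutoff. Let $b_i$ be the probability of this in state $i$. The likelihood ratio increases with $r^1$, so

$$b_1\le\frac{P_1(r^1\le1/2)}{P_0(r^1\le1/2)}\,b_0\le(1-\tau)b_0 .$$

As $\delta_0=vb_0$ and $\delta_1=ub_1$, we again obtain (14).

Average (14) over $T$, writing $\bar\delta_i$ for the averages. Bernoulli's inequality gives

$$P_0(A_S)=v-\bar\delta_0\le v\Big(1-\frac{\gamma\bar\delta_1}u\Big)\le v\Big(1-\frac{\bar\delta_1}u\Big)^\gamma\le\frac{(u-\bar\delta_1)^\gamma}\gamma=\frac{P_1(A_S)^\gamma}\gamma. \qquad ■$$

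**Proposition 5:** Consider any equilibrium on a nested network with $\max B(n)\to\infty$ almost surely. Asymptotic learning occurs if and only if private beliefs are unbounded.

*Proof:* Theorem 2 of [1] states that unbounded beliefs give asymptotic learning in every equilibrium whenever $\max B(n)\to\infty$ in probability. Private randomization can be treated as part of the signal, so this proves sufficiency.

For necessity we follow the plan of [1], which is to exhibit a permanent wrong herd. Lemma 5 supplies the step that fails in general networks. Interchanging the states if needed, assume that $r^1/(1-r^1)\ge\rho>0$ almost surely. Suppose that $e_n\to0$.

Assume that the first $n-1$ agents all choose 1 with positive probability. Consider agent $n$ on this event, with neighborhood $S$. By Lemma 5, she chooses 1 whenever $r^1>1/2$, which in state 0 has probability at least $\nu$. By induction, every finite initial run of ones has positive probability.

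If $S\ne\emptyset$, put $u=P_1(A_S)>0$ and $v=P_0(A_S)$. She can choose 0 with positive probability only if $v\ge\rho u$. Together with $v\le u^\gamma$, this forces

$$v\ge\rho^{\gamma/(\gamma-1)}=\rho^{1/\tau},$$

and hence $e_{\max S}\ge\rho^{1/\tau}/2$. Since $e_n\to0$, this requires $\max S\le K$ for a constant $K$.

In state 0, the conditional probability that agent $n$ ends the run is thus at most

$$\min\{1-\nu,\ P(\max B(n)\le K)\}.$$

The events $\{\max B(n)\le K\}$ are independent and almost surely occur finitely often. By the second Borel–Cantelli lemma, their probabilities are summable. So in state 0 all agents choose 1 with positive probability, contradicting $e_n\to0$. ■

If a deterministic network violates the condition on $\max B(n)$, infinitely many actions depend on a bounded number of signals, and learning fails. Unbounded beliefs are therefore necessary on *every* deterministic nested network.

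Neither hypothesis of Proposition 5 can be omitted. Chen's network [6, Theorem 1] has $\max B(n)\to\infty$ and an equilibrium that learns from binary signals. The network in which agent $n$ sees nobody with probability $1/n$, and everybody otherwise, is nested and has $\max B(n)\to\infty$ in probability. It also has an equilibrium that learns with bounded beliefs (see [1] and [6, Theorem 3]).

## VI. Conclusions

Unbounded beliefs make late agents likely to be right, but they do not ensure that mistakes stop. By Propositions 1, 3 and 5, mistakes stop almost surely in every equilibrium of every augmented line exactly when beliefs are unbounded and (T) holds. For regular tails, the line itself is the hardest case. For symmetric signals and equilibria, the logarithmic test (13) settles the line without regularity.

One case on the line remains open. When the tails are irregular and the signals or the equilibrium are asymmetric, we have proved only that (T) is sufficient.
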